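\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof for Adaptive Bregman Alternating Projections in Gromov--Wasserstein Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov--Wasserstein (GW) problem is a nonconvex quadratic program over the transport polytope. Adaptive KL-BAPG, due to Zhang and Uribe, approaches it by alternating row and column updates under an increasing penalty. They proved that the iterates become feasible, that the best weighted squared residual after $N$ iterations is $O(1/\log N)$, and that a support condition yields a stationary accumulation point. Their proof combines Birkhoff's contraction theorem, a comparison with exact Sinkhorn scaling, and a third-order estimate of the asymmetry of the Kullback--Leibler (KL) divergence. We give a short, self-contained proof of these guarantees that needs none of the three. We take entrywise square roots of the iterates and obtain one descent inequality from a quadratic identity. This inequality gives both feasibility and the residual bound. The argument also enlarges the admissible range of the step exponent $\beta$ and guard slope $a$ from $2/3+a/2<\beta<1$ to $1/2+a/2<\beta\le1$.
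\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) problem seeks a coupling of two distributions that matches their pairwise distances as closely as possible \citep{memoli}. Its objective is nonconvex, and projection onto the two marginal constraints together has no closed form. Bregman alternating projected gradient (BAPG) avoids this projection by enforcing one marginal at a time \citep{li}. In KL geometry, the same half-step underlies Mirror Sinkhorn, which \citet{ballu} analyzed for convex objectives.

A fixed penalty leaves a feasibility gap, and the analysis of \citet{li} assumes that the accumulated asymmetry of the KL divergence stays bounded. \citet{zu} removed both limitations with Adaptive KL-BAPG (A-KL-BAPG), which raises the penalty while a line search guards the projective diameter of the iterates. To our knowledge, theirs is the only earlier proof of its convergence. It first obtains feasibility by comparing each cycle with an exact Sinkhorn cycle and applying Birkhoff's theorem in Hilbert's projective metric. Taylor expansions then turn the marginal errors into quadratic bounds on KL divergences and a cubic bound on their asymmetry. These bounds feed a separate KL descent argument. Finally, stationarity is derived by bounding the multipliers along the components of a bipartite support graph.

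Much of this work comes from using the KL divergence in the analysis, which the algorithm does not require. Normalizing the rows of a positive matrix $u$ is a KL projection of $u$, but it is also the Euclidean projection of $\sqrt u$ onto a product of spheres. We therefore keep the iterates and replace the KL term in the Lyapunov function of \citet{li} by a multiple of the squared Hellinger distance $\|\sqrt\pi-\sqrt w\|_F^2$. This distance is symmetric, and the resulting descent inequality holds before anything is known about feasibility. It can then be used to prove feasibility as well.

The ingredients have precedents. Sinkhorn scaling has been studied as alternating minimization of a divergence \citep{ct,gr}, and its contraction in general $\Phi$-divergences follows from minorization \citep{adm}. Square roots are a standard way to relate multiplicative updates to Euclidean ones \citep{aw}. Pairing a three-point estimate with an angle condition is familiar from nonconvex alternating projections \citep{llm,nr}. From \citet{zu} we keep the line-search argument, the multiplier form of the residual, and the passage from a summed descent inequality to the best-iterate rate. Every step that we use is proved below.

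The contributions are as follows.
\begin{itemize}
\item \textbf{One inequality for feasibility and residuals.} A Hellinger descent inequality, supported by an entrywise ratio bound, replaces projective contraction, the Sinkhorn comparison, and all KL estimates.
\item \textbf{Stationarity without multiplier bounds.} We test the residual against feasible directions, so the multipliers cancel.
\item \textbf{A wider parameter range.} With no cubic term to sum, the condition $\beta>2/3+a/2$ relaxes to $\beta>1/2+a/2$.
\end{itemize}

\section{Problem Formulation, Algorithm and Main Results}

Fix symmetric matrices $D_X\in\mathbb R^{n\times n}$ and $D_Y\in\mathbb R^{m\times m}$, and probability vectors $\mu\in\mathbb R^n_{++}$ and $\nu\in\mathbb R^m_{++}$. Write
\[
\mathcal C_1=\{\pi\ge0:\pi\mathbf 1_m=\mu\},\qquad
\mathcal C_2=\{\pi\ge0:\pi^\top\mathbf 1_n=\nu\},\qquad
\mathcal C=\mathcal C_1\cap\mathcal C_2 .
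\]
The linear map $G(\pi)=D_X\pi D_Y$ is self-adjoint for the Frobenius inner product, and the GW problem reads
\begin{equation}\label{eq:gw}
\min_{\pi\in\mathcal C}F(\pi),\qquad F(\pi)=-\langle G(\pi),\pi\rangle,\qquad \nabla F=-2G .
\end{equation}
Exponentials, logarithms, powers, quotients and inequalities of matrices are entrywise, as are the product $\odot$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We set $M_G=\sup_{X\in\mathcal C_1\cup\mathcal C_2}\|G(X)\|_\infty$.

\subsection{The Guarded Algorithm}

A KL-BAPG cycle with step $\alpha_t$ sends a positive matrix $w^t$ to the positive matrices
\begin{equation}\label{eq:cycle}
\begin{aligned}
\pi^{t+1}_{ij}&=\mu_i\frac{z_{ij}}{\sum_l z_{il}}, &\qquad z&=w^t\odot\exp\bigl(\alpha_tG(w^t)\bigr),\\
w^{t+1}_{ij}&=\nu_j\frac{z'_{ij}}{\sum_l z'_{lj}}, & z'&=\pi^{t+1}\odot\exp\bigl(\alpha_tG(\pi^{t+1})\bigr).
\end{aligned}
\end{equation}
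A-KL-BAPG \citep[Algorithm~1]{zu} starts from a positive matrix and runs $k_0\ge0$ cycles with a fixed step. The result is relabeled $w^0$, and only its positivity matters below. The remaining cycles form the tail. They depend on a proposal scale $\bar\alpha_0>0$, an exponent $\beta$, a guard slope $a$, a backtracking factor $\tau\in(0,1)$, and a positive number $B_\Delta\ge8M_G$. Let
\[
\Delta(X)=\max_{i,i',j,j'}\log\frac{X_{ij}X_{i'j'}}{X_{ij'}X_{i'j}},\qquad
\Gamma_t=\Delta(w^0)+a\log(t+1),
\]
\[
\bar\alpha_t=\bar\alpha_0\Bigl(\frac{k_0+1}{t+k_0+1}\Bigr)^{\beta},\qquad
h_t=\frac{\Gamma_{t+1}-\Gamma_t}{B_\Delta},\qquad
\ell_t=\tau\min\{\bar\alpha_t,h_t\}.
\]
At time $t\ge0$ the first trial step is $\max\{\ell_t,\min\{\bar\alpha_t,\alpha_{t-1}\}\}$, where $\alpha_{-1}=\infty$. It is multiplied by $\tau$ until the output of \eqref{eq:cycle} satisfies the guard $\Delta(w^{t+1})\le\Gamma_{t+1}$. The step that passes is $\alpha_t$.

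\subsection{Main Results}

Following \citet{zu}, let $x^t$ be the Euclidean projection of $\pi^t$ onto $\mathcal C$, and define the corrected residual and its weighted norm by
\[
R_t=\frac{\log w^t-\log w^{t+1}}{\alpha_t}+G(\pi^{t+1})-G(w^t),\qquad
\|U\|_{M_t}^2=\sum_{i,j}\min\{w^t_{ij},w^{t+1}_{ij}\}\,U_{ij}^2 .
\]

\begin{theorem}[Residual decay and feasibility]\label{thm:main}
Let $0<a<1$ and $(1+a)/2<\beta\le1$. For every positive initialization and every choice of the other parameters above, the tail iterates of A-KL-BAPG satisfy the following.
\begin{enumerate}
\item $\sum_t\alpha_t\|R_t\|_{M_t}^2<\infty$. Moreover,
\[
\liminf_{t\to\infty}\|R_t\|_{M_t}=0
\qquad\text{and}\qquad
\min_{0\le t<N}\|R_t\|_{M_t}^2=O(1/\log N).
\]
\item $\|x^{t+1}-\pi^{t+1}\|_F+\|\pi^{t+1}-w^{t+1}\|_F=O\bigl(t^{-(\beta-a/2)}\bigr)$. Hence the accumulation points of $\{x^t\}$, $\{\pi^t\}$ and $\{w^t\}$ coincide.
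\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{zu} and their best-iterate rate, which require $0<a<2/3$ and $2/3+a/2<\beta<1$.

The weighted norm need not control the residual at entries that tend to zero, so stationarity uses their support condition. Call an infinite set $T\subset\mathbb N$ a \emph{residual-vanishing subsequence with limit $\bar x$} if $\|R_t\|_{M_t}\to0$ and $x^{t+1}\to\bar x$ along $T$.

\begin{assumption}\label{ass:support}
Whenever $T$ is a residual-vanishing subsequence with limit $\bar x$ and $\bar x_{ij}=0$, we have $\liminf_{t\in T}(R_t)_{ij}\ge0$.
\end{assumption}

\begin{theorem}[Stationarity]\label{thm:stat}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:support} hold. If $\bar x$ is the limit of a residual-vanishing subsequence, then $0\in\nabla F(\bar x)+\mathcal N_{\mathcal C}(\bar x)$, where $\mathcal N_{\mathcal C}$ is the normal cone. At least one such limit exists, so some accumulation point of the iterates is stationary for \eqref{eq:gw}.
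\end{theorem}

This is Theorem~2 of \citet{zu}, again on the larger parameter range.

\section{Convergence Analysis}\label{sec:analysis}

We assume the conditions of Theorem~\ref{thm:main} throughout and put $r=2\beta-a>1$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the data, the parameters and $w^0$, but not on the iteration. The line search enters only through the following bounds.

\begin{lemma}\label{lem:steps}
Every line search terminates, and for $t\ge1$,
\begin{equation}\label{eq:steps}
c/t\le\alpha_t\le Ct^{-\beta},\qquad \alpha_{t+1}\le\alpha_t,\qquad \Delta(w^t)\le C+a\log t .
\end{equation}
\end{lemma}

To treat the two half-steps together, interleave them:
\[
u_{2t}=w^t,\qquad u_{2t+1}=\pi^{t+1},\qquad \gamma_{2t}=\gamma_{2t+1}=\alpha_t .
\]
For $k\ge1$ the matrix $u_k$ has mass one, so $s_k=\sqrt{u_k}$ has unit Frobenius norm. Define
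\[
q_k=\frac{s_k}{s_{k+1}},\qquad
d_k=\|s_{k+1}-s_k\|_F,\qquad
v_k=\|s_{k+1}-s_{k-1}\|_F,\qquad
f_k=-\langle G(u_k),u_{k+1}\rangle .
\]
Thus $d_k$ is the gap between a row-feasible and a column-feasible iterate, while $v_k$ is the movement over a full cycle. The first proposition bounds the gap by the movement, and the second is the descent inequality.

\begin{proposition}[Ratio bound]\label{prop:ratio}
For all large $k$, we have $c\le q_k\le C$ and
\begin{equation}\label{eq:ratio}
d_k\le\|q_k-1\|_\infty\le C\varepsilon_k,\qquad\text{where }\ \varepsilon_k=k^{a/2}v_k+k^{-\beta}.
\end{equation}
\end{proposition}

\begin{proposition}[Hellinger descent]\label{prop:descent}
For all large $k$,
\begin{equation}\label{eq:descent}
d_k^2+c\,v_k^2\le d_{k-1}^2+\frac{\gamma_k}{2}(f_{k-1}-f_k)+C\gamma_k^2k^{-2\beta}.
\end{equation}
\end{proposition}

\begin{proposition}[Gap and movement]\label{prop:rates}
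We have $d_k^2=O(k^{-r})$ and $\sum_k v_k^2/\gamma_k<\infty$.
\end{proposition}

\noindent\textbf{Proof Sketch for Theorems~\ref{thm:main} and~\ref{thm:stat}.}
Proposition~\ref{prop:rates} uses \eqref{eq:descent} twice. Absorbing the objective term into $cv_k^2$ and applying \eqref{eq:ratio} gives a contracting recursion for $d_k^2$, which proves feasibility. Dividing by $\gamma_k$ instead makes the objective term telescope, which bounds $\sum_kv_k^2/\gamma_k$. Theorem~\ref{thm:main} follows because $\|R_t\|_{M_t}\le2v_{2t+1}/\alpha_t+Cd_{2t}$. Theorem~\ref{thm:stat} follows because $R_t-\nabla F(w^t)$ is orthogonal to every difference of two couplings. Appendix~\ref{app:proofs} gives all details.

\subsection{Discussion on Step-Size Schedules}

\textbf{Guarded schedule:} Backtracking can make the penalty $1/\alpha_t$ jump, but the penalty is nondecreasing and $O(t)$. Its increments are therefore summable against $t^{-r}$ whenever $r>1$. This is the origin of the condition $\beta>(1+a)/2$. The KL analysis must also sum the penalty times an asymmetry term of order $t^{-3r/2}$, which leads to the stronger condition $r>4/3$.

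\medskip\noindent
\textbf{$1/k$ schedule:} Any steps that satisfy \eqref{eq:steps} are covered. For harmonic steps this improves the condition $M_G<1/12$ of \citet[Corollary~1]{zu}.

\begin{corollary}\label{cor:harmonic}
Let $M_G<1/8$, and run \eqref{eq:cycle} from $w^0>0$ with $\alpha_t=1/(t+1)$ and no line search. Then Theorems~\ref{thm:main} and~\ref{thm:stat} hold for these iterates with $\beta=1$ and any $a\in(8M_G,1)$.
\end{corollary}

\section{Conclusion}

Measured in Hellinger distance, the iterates of A-KL-BAPG satisfy a descent inequality with no asymmetry term. Together with an elementary ratio bound, it yields the feasibility and residual guarantees of \citet{zu} on a larger parameter range, and stationarity follows by testing against feasible directions. As in their work, the stationarity result relies on Assumption~\ref{ass:support}, and convergence of the whole sequence is not addressed.

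\appendix
\section{Proofs}\label{app:proofs}

For matrices, $O(\cdot)$ refers to $\|\cdot\|_\infty$. In the notation of Section~\ref{sec:analysis}, both updates in \eqref{eq:cycle} take the form
\begin{equation}\label{eq:q}
q_k=\lambda_k\odot\exp\bigl(-\tfrac{\gamma_k}{2}G(u_k)\bigr).
\end{equation}
For even $k$, the positive matrix $\lambda_k$ is constant along rows, and $(\lambda_k)_{ij}^2$ is the $i$th row sum of $u_k\odot\exp(\gamma_kG(u_k))$ divided by $\mu_i$. For odd $k$, it is constant along columns, and $(\lambda_k)_{ij}^2$ is the $j$th column sum divided by $\nu_j$. We also use the Cauchy--Schwarz bound
\begin{equation}\label{eq:cs}
\|u_k-u_l\|_1\le\|s_k+s_l\|_F\,\|s_k-s_l\|_F\le2\|s_k-s_l\|_F\qquad(k,l\ge1).
\end{equation}

\subsection{Step-Size and Ratio Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
Row and column normalizations preserve $\Delta$, and entrywise multiplication by $\exp(\alpha H)$ raises it by at most $4\alpha\|H\|_\infty$. A trial step $\alpha$ thus raises $\Delta$ by at most $4\alpha(\|G(w^t)\|_\infty+M_G)$. By induction $\Delta(w^t)\le\Gamma_t<\Gamma_{t+1}$, so every small enough trial passes. This proves termination and the bound on $\Delta(w^t)$.

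For $t\ge1$ we have $w^t\in\mathcal C_2$, so the increase is at most $8M_G\alpha\le B_\Delta\alpha$, and every trial $\alpha\le h_t$ passes. The first trial lies in $[\ell_t,\bar\alpha_t]$, and any later trial exceeds $\tau h_t\ge\ell_t$. Hence $c/t\le\ell_t\le\alpha_t\le\bar\alpha_t\le Ct^{-\beta}$. Since $\ell_{t+1}\le\ell_t$, we also get $\alpha_{t+1}\le\max\{\ell_{t+1},\alpha_t\}=\alpha_t$.
\end{proof}

Consequently, for $k\ge2$, the sequence $\gamma_k$ is nonincreasing and $c/k\le\gamma_k\le Ck^{-\beta}$.

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Since $u_k$ has mass one and $\gamma_kG(u_k)$ is bounded, we have $\lambda_k\le C$ and $q_k\le C$. At index $k-1$ this says $u_k\ge c\,u_{k-1}$. For even $k$ we have $u_{k-1}\in\mathcal C_1$, so the row sums of $u_k$ are bounded away from zero. For odd $k$ the same holds for its column sums. Therefore $c\le\lambda_k\le C$ and $c\le q_k\le C$.

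For even $k$ and $u=u_k$, the bound on $\Delta$ in \eqref{eq:steps} gives $u_{ij}u_{i'j'}\ge ck^{-a}u_{ij'}u_{i'j}$. Summing over $i'$ and $j'$ yields $u_{ij}\ge ck^{-a}(u\mathbf 1_m)_i\,\nu_j$. Thus $u_k\ge ck^{-a}$, and this extends to odd $k$ because $u_k\ge c\,u_{k-1}$. It follows that
\[
q_k-\frac1{q_{k-1}}=q_k\odot\frac{s_{k-1}-s_{k+1}}{s_{k-1}}=O(k^{a/2}v_k).
\]
By \eqref{eq:q}, $q_k=\lambda_k+O(k^{-\beta})$ and $1/q_{k-1}=1/\lambda_{k-1}+O(k^{-\beta})$. So $q_k$ is within $O(\varepsilon_k)$ of both $\lambda_k$ and $1/\lambda_{k-1}$. One of these matrices is constant along rows and the other along columns. Passing from $(i,j)$ to $(i',j')$ through $(i,j')$, we see that any two entries of $q_k$ differ by $O(\varepsilon_k)$.

Since $u_k$ and $u_{k+1}$ have equal mass, $q_k$ has an entry at most $1$ and an entry at least $1$. Hence $\|q_k-1\|_\infty\le C\varepsilon_k$. Finally, $d_k=\|(q_k-1)\odot s_{k+1}\|_F\le\|q_k-1\|_\infty$.
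\end{proof}

\subsection{Hellinger Descent and Its Consequences}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
The $s_k$ have unit norm, and $s_k=q_k\odot s_{k+1}$. The scalar identity $2x(x-y)=(x-y)^2+x^2-y^2$ therefore gives
\begin{equation}\label{eq:identity}
d_{k-1}^2-d_k^2=2\langle s_k,s_{k+1}-s_{k-1}\rangle
=\bigl\langle q_k,(s_{k+1}-s_{k-1})^2\bigr\rangle+\langle q_k,u_{k+1}-u_{k-1}\rangle .
\end{equation}
The first term on the right is at least $cv_k^2$, since $q_k\ge c$. For the second, \eqref{eq:q}, \eqref{eq:ratio} and $\gamma_k\le C\varepsilon_k$ give
\[
\lambda_k-q_k=q_k\odot\Bigl(\exp\bigl(\tfrac{\gamma_k}{2}G(u_k)\bigr)-1\Bigr)=\frac{\gamma_k}{2}G(u_k)+O(\gamma_k\varepsilon_k).
\]
The matrices $u_{k+1}$ and $u_{k-1}$ have the same row sums for even $k$ and the same column sums for odd $k$. Hence $\langle\lambda_k,u_{k+1}-u_{k-1}\rangle=0$. Also, as $G$ is self-adjoint,
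\begin{equation}\label{eq:f}
\langle G(u_k),u_{k+1}-u_{k-1}\rangle=f_{k-1}-f_k .
\end{equation}
Substituting into \eqref{eq:identity} and using $\|u_{k+1}-u_{k-1}\|_1\le2v_k$ from \eqref{eq:cs}, we obtain
\[
d_{k-1}^2-d_k^2\ge cv_k^2-\frac{\gamma_k}{2}(f_{k-1}-f_k)-C\gamma_kk^{a/2}v_k^2-C\gamma_kk^{-\beta}v_k .
\]
Since $\beta>a/2$, we have $C\gamma_kk^{a/2}\le c/4$ for large $k$. Young's inequality gives $C\gamma_kk^{-\beta}v_k\le\frac c4v_k^2+\frac{C^2}{c}\gamma_k^2k^{-2\beta}$. This proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
\emph{The gap.} By \eqref{eq:f} and \eqref{eq:cs}, $\frac{\gamma_k}{2}|f_{k-1}-f_k|\le M_G\gamma_kv_k$. Young's inequality then turns \eqref{eq:descent} into $d_k^2+cv_k^2\le d_{k-1}^2+Ck^{-2\beta}$. Squaring \eqref{eq:ratio} gives $v_k^2\ge ck^{-a}d_k^2-k^{-2\beta}$. Hence
\[
(1+ck^{-a})\,d_k^2\le d_{k-1}^2+Ck^{-2\beta}.
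\]
This recursion is of the type studied by \citet{chung}, and we solve it directly. The sequence $b_k=k^rd_k^2$ satisfies
\[
(1+c_1k^{-a})\,b_k\le(1+C_1/k)\,b_{k-1}+C_1k^{-a}
\]
for fixed $c_1,C_1>0$. Since $a<1$, we have $C_1/k\le c_1k^{-a}/2$ for large $k$, and then $b_k\ge b_{k-1}$ forces $b_k\le2C_1/c_1$. Thus $b_k\le\max\{b_{k-1},2C_1/c_1\}$, and $b_k$ is bounded.

\emph{The movement.} Fix a large $K$. Divide \eqref{eq:descent} by $\gamma_k$ and sum over $K\le k\le N$:
\[
c\sum_{k=K}^N\frac{v_k^2}{\gamma_k}\le\frac{d_{K-1}^2}{\gamma_K}+\frac{f_{K-1}-f_N}{2}
+C\sum_{k\ge K}k^{-3\beta}+\sum_{k\ge K}\Bigl(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Bigr)d_k^2 .
\]
Here $|f_N|\le M_G$ and $3\beta>1$. On a block $2^j\le k<2^{j+1}$, the increments of $1/\gamma_k$ are nonnegative and total at most $1/\gamma_{2^{j+1}}\le C2^j$, while $d_k^2\le C2^{-jr}$. The last sum is therefore at most $C\sum_j2^{j(1-r)}$, which is finite since $r>1$.
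\end{proof}

\subsection{Feasibility, Residuals and Stationarity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(1)} For $x,y>0$, the mean value theorem gives $\min\{x,y\}\,|\log x-\log y|\le|x-y|$. Applied to the entries of $s_{2t}$ and $s_{2t+2}$, it yields $\|\log w^t-\log w^{t+1}\|_{M_t}\le2v_{2t+1}$. Since $G$ is linear and the weights are at most one, \eqref{eq:cs} gives $\|G(\pi^{t+1})-G(w^t)\|_{M_t}\le Cd_{2t}$ for $t\ge1$. Therefore
\[
\alpha_t\|R_t\|_{M_t}^2\le8\,\frac{v_{2t+1}^2}{\gamma_{2t+1}}+Cd_{2t}^2 ,
\]
which is summable by Proposition~\ref{prop:rates}. The other two claims follow because $\sum_{t<N}\alpha_t\ge c\log N$.

\textbf{(2)} We use a rank-one rounding, as in \citet{awr}. For distinct $\pi\in\mathcal C_1$ and $w\in\mathcal C_2$, put $\delta=\frac12\|\pi-w\|_1$. Their entrywise minimum $z$ has mass $1-\delta$, so $\mu-z\mathbf 1_m$ and $\nu-z^\top\mathbf 1_n$ are nonnegative vectors of mass $\delta$. Hence
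\[
y=z+\delta^{-1}(\mu-z\mathbf 1_m)(\nu-z^\top\mathbf 1_n)^\top\in\mathcal C,\qquad \|y-\pi\|_1\le2\delta=\|\pi-w\|_1 .
\]
If $\pi=w$, take $y=\pi$. Together with \eqref{eq:cs} and Proposition~\ref{prop:rates}, this gives
\[
\|x^{t+1}-\pi^{t+1}\|_F+\|\pi^{t+1}-w^{t+1}\|_F\le2\|\pi^{t+1}-w^{t+1}\|_1\le4d_{2t+1}=O(t^{-r/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
By Theorem~\ref{thm:main} and compactness of $\mathcal C$, there is a residual-vanishing subsequence with a limit. Let $T$ be any such subsequence and $\bar x\in\mathcal C$ its limit. Since $x^{t+1}-\pi^{t+1}\to0$ and $d_k\to0$, both $w^t$ and $w^{t+1}$ tend to $\bar x$ along $T$. As $w^t/w^{t+1}=(q_{2t}\odot q_{2t+1})^2$, taking logarithms in \eqref{eq:q} gives
\[
R_t=\nabla F(w^t)+\frac{2}{\alpha_t}\bigl(\log\lambda_{2t}+\log\lambda_{2t+1}\bigr).
\]
Fix $y\in\mathcal C$. All row and column sums of $y-\bar x$ vanish, so both logarithms are orthogonal to it, and
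\[
\langle\nabla F(w^t),y-\bar x\rangle=\sum_{i,j}(R_t)_{ij}\,(y_{ij}-\bar x_{ij}).
\]
Let $t\to\infty$ in $T$. If $\bar x_{ij}>0$, the weight of entry $(i,j)$ tends to $\bar x_{ij}$, so $(R_t)_{ij}\to0$. If $\bar x_{ij}=0$, then $y_{ij}-\bar x_{ij}\ge0$, and the corresponding term has nonnegative lower limit by Assumption~\ref{ass:support}. Thus $\langle\nabla F(\bar x),y-\bar x\rangle\ge0$ for every $y\in\mathcal C$, which means $-\nabla F(\bar x)\in\mathcal N_{\mathcal C}(\bar x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harmonic}]
As in the proof of Lemma~\ref{lem:steps}, $\Delta(w^{t+1})\le\Delta(w^t)+8M_G/(t+1)$ for $t\ge1$. Hence $\Delta(w^t)\le\Delta(w^1)+a\log t$, and \eqref{eq:steps} holds with $\beta=1>(1+a)/2$. The proofs of the propositions and theorems use nothing else about the steps.
\end{proof}

\end{document}
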